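\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\etal}{\textit{et al}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}

\title{Distribution-free consistency of covariate adjusted mean responses in randomised trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean outcomes in a randomised trial are often estimated by averaging the predictions of a canonical generalised linear model. The usual proofs that this estimator is robust to misspecification need the fitted model to approach a well behaved limit. We drop this requirement, and give a necessary and sufficient condition for consistency uniformly over all covariate distributions in any dimension $d=o(n)$. When the variance function $V$ has $V(\mu)/|\mu|$ eventually monotone, the condition is $V(\mu)=o(|\mu|\log\log|\mu|)$. Linear, logistic and Poisson regression satisfy it, and gamma regression does not. For Poisson regression with $d$ fixed, finite positive mean outcomes suffice for consistency, but the worst case error has exact order $1/\log(e+n/d)$. Under moment conditions we characterise when the usual Poisson variance theory applies, and construct an estimator which is asymptotically normal whether or not it does. Fitting the model separately in each group is less robust: with a lognormal covariate positively correlated with the outcome, and equal allocation, the Poisson estimate diverges with limiting probability $1/(1+e^2)$.
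\end{abstract}

\section{Introduction}
A common way to report a randomised trial is to fit a generalised linear model (GLM) with treatment and baseline covariates as predictors, predict every patient's outcome under a given treatment, and average the predictions. This is called standardisation or g-computation. Its appeal is that the average can estimate the population mean under that treatment even if the model is wrong.

Bartlett \cite{Bartlett} showed that for canonical GLMs the estimator is consistent under arbitrary misspecification, a property obtained earlier by Rosenblum and van der Laan \cite{Rosenblum} and, for logistic regression, by Freedman \cite{Freedman}. Bartlett also corrected the variance estimator of Qu and Luo \cite{Qu} to allow for random covariates. His consistency argument takes as given that the coefficients converge to a solution of the population estimating equations, and that the average prediction converges with them. For a misspecified model this is a real restriction. With a lognormal covariate that is positively correlated with the outcome, for example, the population Poisson equations have no solution.

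Later work has extended the theory considerably while keeping assumptions of this kind. Wang \etal\ \cite{Wang} treat stratified randomisation under the regularity conditions of M-estimation. Guo and Basse \cite{Guo} require the fitted regression to be close in mean square to a deterministic sequence, and verify this for Poisson regression with bounded covariates. Bannick \etal\ \cite{Bannick} allow general working models and covariate adaptive designs, provided that the fit converges to a square integrable limit. For a growing number $d$ of covariates, Zhao \etal\ \cite{Zhao} prove asymptotic normality of a jackknife modification when $d=o(n^{2/3})$, assuming among other things bounded covariates and a well conditioned information matrix. Alene \etal\ \cite{Alene} study overfitting in small trials, and White \etal\ \cite{White} the failure of non-canonical links.

Here we ask what remains true when nothing is assumed about the covariates. We characterise the canonical GLMs for which standardisation is then consistent. For these models consistency is uniform over covariate distributions, allows any $d=o(n)$, and extends to penalised fits. The proof does not show that the coefficients converge, and they need not. Instead we bound the size of the adjustment by a measure of baseline imbalance, using an inequality valid for every data set. For Poisson regression the resulting rate is logarithmic, and we show that it cannot be improved.

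Section \ref{crude} introduces the setting. Section \ref{adjusted} gives the characterisation, the Poisson rate, and the range of validity of the Poisson variance estimators. In Section \ref{robust} we describe an estimator that restores root-$n$ inference, and in Section \ref{designs} we turn to other randomisation schemes. Section \ref{example} works through the lognormal example and Section \ref{discussion} is a discussion. Proofs are in the appendices.

\section{Crude means and baseline imbalance}
\label{crude}
Let $(X_i,Y_i^0,Y_i^1)$, $i=1,\dots,n$, be independent draws from a distribution $P$, where $X_i\in\R^d$ holds the covariates and $Y_i^z$ is the potential outcome under treatment $z$. Except in Section \ref{designs}, treatments are assigned by simple randomisation with fixed probabilities $P(Z_i=z)=\pi_z\in(0,1)$, $z=0,1$. We observe $Y_i=Y_i^{Z_i}$ and wish to estimate $\mu(z)=E(Y^z)$.

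Write $P_n$ for the average over all patients, and $Q_z$ for the average over the $n_z$ patients in group $z$. The crude estimator is $\hat\mu_1(z)=Q_zY$. We measure imbalance by
\[
\Delta=\max_z\sup_H|Q_z(X\in H)-P_n(X\in H)|,
\]
where $H$ ranges over the open half-spaces of $\R^d$, and put $\Delta=1$ if a group is empty. In an i.i.d.\ sample of size $m$, the expected maximal difference between frequencies and probabilities over a class of sets of Vapnik--Chervonenkis (VC) dimension $v$ is at most a universal constant times $\sqrt{v/m}$ \cite[Theorem 8.3.23]{Vershynin}. Half-spaces have $v=d+1$. Conditioning on the assignments therefore gives
\begin{equation}
E\Delta\le C\sqrt{d/n}, \label{vc}
\end{equation}
with $C$ depending only on $\pi_1$.

\section{Standardisation with arbitrary covariates}
\label{adjusted}
\subsection{Working model and estimation}
Let the range of the mean be an open interval $I$, with outcomes in its closure, and let the variance function $V$ be positive and continuous on $I$. Fix $y_0\in I$. The canonical link is $g(\mu)=\int_{y_0}^{\mu}dt/V(t)$, and its inverse $h$ is defined on $\Theta=g(I)$. We assume that $g$ diverges at any finite endpoint of $I$, as it does for the usual families. With $\hat\eta_i=\hat\alpha_{Z_i}+\hat\beta^TX_i\in\Theta$, the estimating equations are
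\begin{align}
\sum_{i:Z_i=z}\{Y_i-h(\hat\eta_i)\}&=0,\qquad z=0,1, \label{intercept}\\
\sum_{i=1}^nX_i\{Y_i-h(\hat\eta_i)\}&=0. \label{slope}
\end{align}
The standardised estimator is $\hat\mu_2(z)=P_nf_z$, where $f_z(x)=h(\hat\alpha_z+\hat\beta^Tx)$. By \eqref{intercept},
\begin{equation}
\hat\mu_2(z)-\hat\mu_1(z)=(P_n-Q_z)f_z. \label{difference}
\end{equation}
Thus $\hat\mu_2(z)$ equals the augmented estimator $\hat\mu_3(z)$ of \cite{Bartlett} with the same working model, and our results apply to both.

The equations have a solution when all $Y_i\in I$. Indeed each term of the quasi-likelihood is then concave, tends to $-\infty$ at an infinite end of $\Theta$, and has infinite inward slope at a finite end. To cover other cases, call a fit \emph{admissible} if it satisfies \eqref{intercept} and
\begin{equation}
\hat\beta^T\sum_{i=1}^nX_i\{Y_i-h(\hat\eta_i)\}\ge0. \label{admissible}
\end{equation}
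Solutions of \eqref{intercept}--\eqref{slope} are admissible. So are ridge and lasso fits with unpenalised intercepts, however they are tuned, because if \eqref{admissible} failed then shrinking $\hat\beta$ would improve their criterion. When the equations have no solution, as under separation, any admissible fit may be used to define $\hat\mu_2(z)$. Our upper bounds hold for all admissible fits simultaneously.

For a class $\mathcal P$ of distributions, define the worst case error
\[
R_n(\mathcal P)=\sup_{P\in\mathcal P}E\min\Big\{1,\max_z|\hat\mu_2(z)-\mu(z)|\Big\},
\]
counting the error as infinite if the estimate is undefined.

\subsection{Consistency}
Consistency turns out to be governed by the following growth condition.
\begin{quote}
\textbf{Condition G.} $\Theta=\R$, and for every $\delta>0$,
\[
\lim_{\eta\to\infty}\frac{h(\eta+\delta)}{\eta h(\eta)}=0\ \text{ if }\sup I=\infty,\qquad
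\lim_{\eta\to-\infty}\frac{h(\eta-\delta)}{\eta h(\eta)}=0\ \text{ if }\inf I=-\infty.
\]
\end{quote}
For a compact interval $J\subset I$, let $\mathcal P(d,J)$ consist of all distributions with $X\in\R^d$ and $Y^0,Y^1\in J$.

\begin{theorem}\label{main}
For a canonical GLM the following are equivalent.
\begin{enumerate}
\item[(i)] Condition G holds.
\item[(ii)] $R_n\{\mathcal P(d_n,J)\}\to0$ for every $J$ and every sequence $d_n=o(n)$.
\item[(iii)] $R_n\{\mathcal P(1,J)\}\to0$ for every $J$.
\end{enumerate}
If $V(\mu)/|\mu|$ is eventually monotone at each infinite end of $I$, they are also equivalent to each of:
\begin{enumerate}
\item[(iv)] $V(\mu)=o(|\mu|\log\log|\mu|)$ at each infinite end of $I$.
\item[(v)] $\hat\mu_2(0)$ and $\hat\mu_2(1)$ are consistent for every $J$ and every fixed $P\in\mathcal P(1,J)$.
\end{enumerate}
\end{theorem}

Linear, logistic and Poisson regression satisfy (iv). Gamma and inverse Gaussian regression do not. Neither does the model with $V(\mu)=\mu\log(e+\mu)$, although its linear predictor is unrestricted. For such models there is a fixed distribution, with one covariate and bounded outcomes, under which standardisation is inconsistent despite the canonical link.

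The positive half of Theorem \ref{main} follows from a deterministic bound which also covers unbounded outcomes. Let $\Psi(\eta)=\eta\{h(\eta)-y_0\}$ if either $\eta>0$ and $\sup I=\infty$, or $\eta<0$ and $\inf I=-\infty$. Let $\Psi(\eta)=0$ otherwise, and put
\[
\Lambda(y)=\sup_{\eta\in\Theta}\,[2\eta\{y-h(\eta)\}+\Psi(\eta)].
\]
Both functions are non-negative. The function $\Lambda$ is convex and finite on $I$, and so is bounded on every $J$. For linear regression $\Lambda(y)=y^2$, for logistic regression $\Lambda(y)\le1$, and for Poisson regression $\Lambda(y)\le1+2y\log_+(2y)$.

\begin{theorem}\label{deterministic}
Suppose Condition G holds, and fix $J$ and $0<A<\infty$. There is a function $\omega:[0,1]\to[0,\infty]$, depending only on $h$, $J$ and $A$, with $\omega(t)\to\omega(0)=0$ as $t\to0$ and with the following property. In every data set with $\hat\mu_1(z)\in J$ and $n_z^{-1}\sum_{i=1}^n\Lambda(Y_i)\le A$ for both $z$, every admissible fit satisfies
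\[
\max_z|\hat\mu_2(z)-\hat\mu_1(z)|\le\omega(\Delta).
\]
\end{theorem}

The idea is that a bounded monotone function of $\hat\beta^TX$ is balanced whenever half-spaces are, so only extreme predictions matter. Inequality \eqref{admissible} limits how extreme a prediction can be under the patient's own treatment. Condition G transfers this limit to the other treatment. Appendix \ref{appconsistency} contains the proofs.

The transfer uses the fact that the groups share a slope. Let $\hat\mu_2^{\rm sep}(z)$ be the standardised estimator when the model is fitted to group $z$ alone, which is equivalent to including all treatment by covariate interactions.

\begin{proposition}\label{separate}
The estimator $\hat\mu_2^{\rm sep}(z)$ is consistent for every $J$ and every fixed $P\in\mathcal P(1,J)$ if and only if $I$ is bounded.
\end{proposition}

\subsection{Rate of convergence for Poisson regression}
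Now take $h(\eta)=e^\eta$. In parts (a) and (b) below we allow follow-up times $T_i\in[t_0,1]$, where $t_0>0$. In that case $T_ie^{\hat\eta_i}$ replaces $h(\hat\eta_i)$ in \eqref{intercept}, \eqref{slope} and \eqref{admissible}, and $\hat\mu_1(z)$ is the group's total count divided by its total follow-up. The average $Q_z$, including its use in $\Delta$, weights patients in proportion to $T_i$. The target is the rate $\mu(z)=E(Y|Z=z)/E(T|Z=z)$. Everywhere else $T_i=1$.

\begin{theorem}\label{poisson}
For Poisson regression the following hold.
\begin{enumerate}
\item[(a)] Suppose $\hat m=\min_z\hat\mu_1(z)>0$, and put
\[
A=\frac{1}{t_0\min_zn_z}\sum_{i=1}^n\Big(1+\frac{Y_i}{\hat m}\log_+\frac{Y_i}{\hat mT_i}\Big),\qquad
\epsilon=\sqrt\Delta+\frac{2A}{\log(1/\Delta)}.
\]
If $\epsilon\le1/4$, every admissible fit satisfies $|\hat\mu_2(z)/\hat\mu_1(z)-1|\le2\epsilon$.
\item[(b)] For any fixed distribution with $0<\mu(z)<\infty$ in both groups, and $T$ independent of $X$ given $Z$, $\hat\mu_2(z)$ is consistent.
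\item[(c)] Let $\mathcal Q(d,m)$ consist of all distributions with $X\in\R^d$, $Y^z\ge0$, $E\{(Y^z)^2\}\le1$ and $\mu(z)\ge m$ for both $z$. There is $m_*>0$, depending only on $\pi_1$, such that for $0<m\le m_*$,
\[
\frac{c}{\log(e+n/d)}\le R_n\{\mathcal Q(d,m)\}\le\frac{C}{\log(e+n/d)}\qquad(d\ge1,\ n\ge n_*).
\]
The positive constants $c$, $C$ and $n_*$ depend only on $m$ and $\pi_1$.
\end{enumerate}
\end{theorem}

Part (c) shows that $d=o(n)$ is necessary as well as sufficient for uniform consistency. It also shows that a single covariate can slow the worst case rate to $1/\log n$, whereas the crude mean has error $O(n^{-1/2})$ on the same class. The lower bound uses bounded outcomes, which are counts up to a change of scale. The proof is in Appendix \ref{apprate}.

\subsection{Variance}
\label{variance}
We next ask for which fixed distributions the usual variance theory for Poisson standardisation applies. Let $D=(1-Z,Z,X^T)^T$ and $\theta=(\alpha_0,\alpha_1,\beta^T)^T$. We assume
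\begin{equation}
E\|X\|^4<\infty,\qquad 0<\Var(Y^z)<\infty\ \ (z=0,1),\qquad E\{DD^T1(Y>0)\}\text{ is non-singular}. \label{moments}
\end{equation}
The last condition excludes collinearity and separation. Call $P$ \emph{regular} if there is $\tilde\theta$ with
\[
E\big(e^{2\tilde\theta^TD}\big)<\infty\qquad\text{and}\qquad E\big\{D\big(Y-e^{\tilde\theta^TD}\big)\big\}=0.
\]
Fix $z$, let $\hat\pi_z=n_z/n$, and define
\[
\hat u=\frac{1(Z=z)}{\hat\pi_z}\{Y-\hat\mu_2(z)\},\qquad
\hat w=\frac{1(Z=z)-\hat\pi_z}{\hat\pi_z}\{f_z(X)-\hat\mu_2(z)\},\qquad
\hat v(\gamma)=P_n(\hat u-\gamma\hat w)^2.
\]
Then $\hat v(1)/n$ is the robust variance estimator of \cite{Bartlett}. For regular $P$, let $u$ and $w$ be the same expressions evaluated at $\pi_z$, $\mu(z)$ and $\tilde\theta$, and let $v(\gamma)=E(u-\gamma w)^2$. In all cases $v(0)=\Var(Y^z)/\pi_z$ denotes the asymptotic variance of the crude mean.

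\begin{theorem}\label{dichotomy}
Assume \eqref{moments}.
\begin{enumerate}
\item[(a)] If $P$ is regular, $\sqrt n\{\hat\mu_2(z)-\mu(z)\}\to_dN\{0,v(1)\}$ and $\hat v(1)\to_pv(1)$.
\item[(b)] If $P$ is not regular, $P_n\{f_z-\hat\mu_2(z)\}^2\to_p\infty$ and $\hat v(1)\to_p\infty$.
\end{enumerate}
\end{theorem}

Part (a) is the familiar conclusion, obtained here without a moment condition on a neighbourhood of $\tilde\theta$. With part (b), it shows that the Wald interval has length $O_p(n^{-1/2})$ exactly when $P$ is regular, and that it is then valid. The first quantity in (b) is $n$ times Bartlett's correction to the Qu--Luo variance, so the corrected variance is not of order $1/n$ in the irregular case either.

Irregularity does not require very heavy tails. If $X$ is standard exponential and $Y^0=Y^1=1(X>t)$ with $t>0$, the population equations give $\tilde\beta=t/(1+t)$, so $P$ is regular only for $t<1$.

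\section{A robust version of the Poisson estimator}
\label{robust}
By Theorem \ref{dichotomy} the data eventually reveal an irregular distribution, and we can use this to switch off the adjustment. Let $\hat\gamma_*$ minimise the quadratic $\hat v(\gamma)$ over $[0,1]$, and set
\[
\hat\gamma=\hat\gamma_*\min\Big[1,\Big\{2-\frac{\hat v(1)}{\hat v(0)}\Big\}_+\Big],\qquad
\hat\mu_4(z)=\hat\mu_1(z)+\hat\gamma\{\hat\mu_2(z)-\hat\mu_1(z)\}.
\]
The factor $\hat\gamma_*$ is a form of the calibration step of Guo and Basse \cite{Guo} and Cohen and Fogarty \cite{Cohen}. The second factor deals with irregular distributions.

\begin{theorem}\label{repair}
Under \eqref{moments}, whether or not $P$ is regular, $\sqrt n\{\hat\mu_4(z)-\mu(z)\}\to_dN(0,v_4)$ and $\hat v(\hat\gamma)\to_pv_4$, where $0<v_4\le v(0)$. If $P$ is regular, then also $v_4\le v(1)$.
\end{theorem}

Theorems \ref{dichotomy} and \ref{repair} are proved in Appendix \ref{appvariance}.

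\section{Stratified and other randomisation schemes}
\label{designs}
Theorem \ref{deterministic} makes no reference to how treatments were assigned. In Appendix \ref{appdesigns} we deduce the following.

\begin{corollary}\label{anydesign}
Suppose Condition G holds, and fix $P$ with $\mu(z)\in I$ and $E\Lambda(Y^z)<\infty$ for both $z$. Consider any assignment scheme under which, for both $z$, $n_z/n\to_p\pi_z$, $\hat\mu_1(z)\to_p\mu(z)$, and $Q_z(X\in B)\to_pP(X\in B)$ for every Borel set $B$. Then $\hat\mu_2(z)$ is consistent.
\end{corollary}

Apart from the group sizes, the requirement is only that crude means be consistent, both for the outcome and for indicators of baseline events. It is met by any scheme which uses the data only through finitely many strata and whose allocation fractions converge to $\pi_z$ in each stratum. Stratified permuted blocks are an example. The stratification factors need not appear in the model.

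\section{Illustration with a lognormal covariate}
\label{example}
The distributions used for our lower bounds are artificial, but similar behaviour occurs with a familiar model for a skewed biomarker.

\begin{theorem}\label{lognormal}
Let $\log X\sim N(0,\sigma^2)$. Suppose that $Y^z\ge0$ has finite variance and $c_z=\Cov(X,Y^z)>0$ for both $z$, and use Poisson regression on $X$.
\begin{enumerate}
\item[(a)] With $Z^*$ distributed as $Z$,
\[
e^{\sigma\sqrt{2\log n}}\{\hat\mu_2(z)-\mu(z)\}\to_d(\pi_0c_0+\pi_1c_1)\frac{\mu(z)}{\mu(Z^*)}\Big\{1-\frac{1(Z^*=z)}{\pi_z}\Big\}.
\]
\item[(b)] $\hat\mu_2^{\rm sep}(z)$ converges in distribution on $[0,\infty]$. The limit equals $\infty$ with probability
\[
\frac{1-\pi_z}{1-\pi_z+\pi_ze^2},
\]
and equals $\mu(z)$ otherwise.
\end{enumerate}
\end{theorem}

With a common slope, convergence is slower than any power of $n$. The sign of the error is determined by the treatment given to the patient with the largest covariate value. With separate fits and equal allocation, the estimate diverges with limiting probability $1/(1+e^2)\approx0.12$, whatever the values of $\sigma$ and $c_z>0$. The mechanism resembles the well known `one big jump' behaviour of heavy tailed sums: the fit reproduces the observed covariance by inflating a single fitted value. The proof is in Appendix \ref{applognormal}.

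\section{Discussion}
\label{discussion}
A canonical link makes the residuals sum to zero in each group. Consistency of standardisation also requires that the predictions be balanced between groups, and Theorem \ref{main} identifies the main effects models in which randomisation alone guarantees this. Poisson regression lies close to the boundary of this class, which is reflected in its logarithmic worst case rate. Our results support the practice, noted by Guo and Basse \cite{Guo}, of transforming skewed covariates before entering them in a log-linear model. This matters most when interactions with treatment are fitted.

Our results on inference are narrower than those on consistency. They concern Poisson regression in fixed dimension under simple randomisation, and Theorem \ref{dichotomy}(b) describes the estimated variance rather than the actual error. We have assumed complete outcomes, and follow-up times bounded away from zero. Finally, limits driven by extreme values can be approached slowly, and we have not examined numerically how well Theorem \ref{lognormal} describes trials of realistic size.

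\appendix
\section{Consistency theory for $\hat\mu_2(z)$}
\label{appconsistency}
\subsection{Preliminary results}
\begin{lemma}\label{monotone}
If $f(x)=k(b^Tx)$, where $k$ is continuous and non-decreasing with values in an interval of length $L$, then $|(P_n-Q_z)f|\le L\Delta$.
\end{lemma}
\begin{proof}
If the interval is $[a,a+L]$, then $f=a+\int_a^{a+L}1(f>t)\,dt$. Each set $\{f>t\}$ is empty, the whole space, or an open half-space.
\end{proof}

\begin{lemma}\label{energy}
Every admissible fit satisfies $\sum_i\Psi(\hat\eta_i)\le\sum_i\Lambda(Y_i)$. In particular, if all outcomes lie in $J$, a fitted value shared by at least $\rho n$ patients is bounded in absolute value by a constant depending only on $h$, $J$ and $\rho>0$.
\end{lemma}
\begin{proof}
By \eqref{intercept} and \eqref{admissible}, $\sum_i\hat\eta_i\{Y_i-h(\hat\eta_i)\}\ge0$. Now sum the inequalities $2\hat\eta_i\{Y_i-h(\hat\eta_i)\}+\Psi(\hat\eta_i)\le\Lambda(Y_i)$. The second claim follows because $\Psi(\eta)\to\infty$ whenever $|h(\eta)|\to\infty$.
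\end{proof}

\begin{lemma}\label{sign}
If $d=1$ and $\sum_zn_z\Cov_{Q_z}(X,Y)>0$, every solution of \eqref{intercept}--\eqref{slope} has $\hat\beta>0$.
\end{lemma}
\begin{proof}
By the equations the sum equals $\sum_zn_z\Cov_{Q_z}\{X,f_z(X)\}$. If $\hat\beta\le0$ then each $f_z$ is non-increasing, and this sum is at most zero.
\end{proof}

\subsection{Proof of Theorem \ref{deterministic}}
If $I$ is bounded, use \eqref{difference} and Lemma \ref{monotone}. Otherwise we may suppose that $\sup I=\infty$, after changing the sign of $Y$ if necessary. Write $\ell_z(x)=\hat\alpha_z+\hat\beta^Tx$. By Lemma \ref{energy}, the average of $\Psi(\hat\eta_i)$ under each of $Q_0$, $Q_1$ and $P_n$ is at most $A$.

We first bound the difference between the intercepts. Choose $a\in I$ with $\kappa=\min J-a>0$. Choose $s_0>\max\{0,g(a)\}$ with $A/s_0\le\kappa/2$. For all $\eta$,
\[
h(\eta)\le a+\{h(s_0)-a\}1\{\eta>g(a)\}+\Psi(\eta)/s_0.
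\]
Average over group $z'$ and use $Q_{z'}f_{z'}=\hat\mu_1(z')\ge a+\kappa$. This gives
\[
Q_{z'}\{\ell_{z'}>g(a)\}\ge4\rho,\qquad\text{where }\rho=\frac{\kappa}{8\{h(s_0)-a\}}.
\]
Suppose $\Delta\le\rho$. The same set then has $Q_z$ measure at least $2\rho$. Choose $t>\max\{0,g(a)\}$ with $\Psi(t)\ge A/\rho$. Markov's inequality gives $Q_z(\ell_z>t)\le\rho$. Some point $x$ therefore has both $\ell_{z'}(x)>g(a)$ and $\ell_z(x)\le t$. Since $z$ and $z'$ were arbitrary,
\[
|\hat\alpha_1-\hat\alpha_0|\le\delta:=t-g(a).
\]

Next, for $s>0$ let $\psi_+(s)=\sup_{\eta\ge s}\{h(\eta+\delta)-y_0\}/\Psi(\eta)$, which tends to zero as $s\to\infty$ by Condition G. Every patient, in either group, has $\ell_z(X_i)\le\hat\eta_i+\delta$, and hence
\[
\{f_z(X_i)-h(s+\delta)\}_+\le\psi_+(s)\Psi(\hat\eta_i).
\]
Truncating $f_z$ above at $h(s+\delta)$ thus changes $(P_n-Q_z)f_z$ by at most $A\psi_+(s)$. If $\inf I=-\infty$, truncating below at $h(-s-\delta)$ similarly changes it by at most $A\psi_-(s)$, where $\psi_-(s)\to0$. Otherwise no lower truncation is needed, and we put $\psi_-=0$. The truncated function lies in an interval of finite length $L(s)$ not depending on the data. By Lemma \ref{monotone} we may take
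\[
\omega(\Delta)=\inf_{s>0}\,[L(s)\Delta+A\{\psi_+(s)+\psi_-(s)\}]
\]
for $\Delta\le\rho$, and $\omega(\Delta)=\infty$ otherwise. \qed

\subsection{Failure when the inverse link grows too quickly}
\label{fast}
Suppose $\Theta=\R$ and $\sup I=\infty$, and that for some $\delta>0$,
\[
\Gamma=\limsup_{\eta\to\infty}\frac{h(\eta+\delta)}{\eta h(\eta)}>0.
\]
We show that (iii) of Theorem \ref{main} fails, and that (v) fails if $\Gamma=\infty$.

Choose $0<a_0<b_0<a_1<b_1$ in $I$ with $g(a_1)-g(b_0)\ge\delta+1$. Let $Y^z=a_z$ when $X=0$ and $Y^z=b_z$ otherwise. Put $m_z=(a_z+3b_z)/4$, and choose $\kappa\in(0,1]$ and $c>0$ such that $h\{g(m_z)+\kappa\}\le b_z-c$ for both $z$. For $R\ge1$ and large $\eta$ define
\[
M=2R\eta/\kappa,\qquad N=\lceil4Mh(\eta)/c\rceil\le CR\eta h(\eta).
\]
Consider a sample of size $N$ in which one patient in group 0 has $X=M$ and all others have $X\in\{0\}\cup[1,R]$. Suppose that both groups are non-empty, that at least a quarter of each has $X=0$, and that at least $N/4$ patients have $X\in[1,R]$. We claim that
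\begin{equation}
f_1(M)\ge h(\eta+\delta). \label{explode}
\end{equation}
Lemma \ref{sign} gives $\hat\beta>0$. By \eqref{intercept}, $\hat\alpha_z\le g(m_z)$ and $\hat\alpha_1+\hat\beta R\ge g(a_1)$. If $\hat\beta R\ge\kappa$, then
\[
\hat\alpha_1+\hat\beta M\ge g(a_1)+2\eta-\kappa\ge\eta+\delta
\]
for large $\eta$. If $\hat\beta R<\kappa$, then $\hat\alpha_1-\hat\alpha_0\ge\delta$, and each patient with $X\in[1,R]$ has residual at least $c$. Equation \eqref{slope} gives $M\{f_0(M)-b_0\}\ge cN/4\ge Mh(\eta)$, so $\hat\alpha_0+\hat\beta M\ge\eta$. This proves \eqref{explode} in both cases.

To contradict (iii), take $R=1$ and let $\eta\to\infty$ along a sequence on which $h(\eta+\delta)/N\ge c'>0$. Let $X$ equal $0$ with probability $1/2$, $M$ with probability $1/N$, and $1$ otherwise. With $n=N$, the probability of a sample of the above form tends to $\pi_0/e$. The values $f_1(0)$ and $f_1(1)$ are $O_p(1)$ by Lemma \ref{energy}, so these two covariate values contribute $o_p(1)$ to \eqref{difference}. On such samples, therefore, $\hat\mu_2(1)-\mu(1)\ge c'-o_p(1)$.

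If $\Gamma=\infty$, start from $x_0=N_0=1$. At step $j\ge1$ take $R=x_{j-1}$, and choose $\eta$ so large that $h(\eta+\delta)/N\ge j$ and $N\ge2^{j+3}N_{j-1}$. Set $x_j=M$ and $N_j=N$. Let $X$ equal $0$ with probability $1/2$, $x_j$ with probability $1/N_j$ for each $j\ge1$, and $1$ otherwise. At $n=N_j$ the expected number of patients with $X>x_j$ tends to zero. The probability of a sample of the above form thus again tends to $\pi_0/e$. On such samples every prediction is at least $f_1(0)=O_p(1)$, and so $\hat\mu_2(1)\ge j-O_p(1)$. This contradicts (v).

\subsection{Failure when the linear predictor is restricted}
\label{restricted}
Suppose $\bar\eta=\sup\Theta<\infty$, which implies $\sup I=\infty$. We contradict (v), using a bounded covariate and samples in which all predictions are defined.

Choose $a<b$ in $I$ such that the line $\ell(x)=g(b)+x\{g(b)-g(a)\}$ has $\ell(1)>\bar\eta$. For $j\ge1$ put
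\[
x_j=2-2^{-j},\qquad t_j=\bar\eta-\{\bar\eta-g(b)\}2^{-j-1}/3.
\]
For a constant $\kappa>0$ specified below, choose positive integers $N_j$ with $N_{j+1}\ge2^jN_j$, $\sum_j1/N_j\le1/2$ and $\sum_j\{h(t_j)-b\}/N_j\le\kappa$. Let $P(X=x_j)=1/N_j$, and divide the remaining probability equally between $-1$ and $0$. Both potential outcomes equal $a$ if $X=-1$ and $b$ otherwise.

Choose positive integers $k_0,k_1$, with sum $k$, such that $k_1/k\ne\pi_1$. For $n=N_j$, consider the event that exactly $k_z$ patients in group $z$ have $X=x_j$, for both $z$, and that no patient has a larger value. Its probability has a positive limit. We work on this event, discarding events whose probabilities tend to zero.

Write $\ell_z(x)=\hat\alpha_z+\hat\beta x$. We have $\hat\beta>0$ by Lemma \ref{sign}, so $\ell_z(-1)\le g(b)$. Both $\ell_z(-1)$ and $\ell_z(x_j)$ lie in $\Theta$, so all predictions are defined. Linear interpolation between these two points gives $\ell_z(x_l)\le t_l$ for $l<j$.

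The estimating equations imply
\[
\sum_{X_i\le0}\{\hat\eta_i-\ell(X_i)\}[h(\hat\eta_i)-h\{\ell(X_i)\}]
=\sum_{X_i>0}\{\ell(X_i)-\hat\eta_i\}\{h(\hat\eta_i)-b\}.
\]
The terms on the left are non-negative. Since $2\ell_z(0)-\ell_z(-1)=\ell_z(1)<\bar\eta$, the lines $\ell_z$ and $\ell$ differ by at least $\{\ell(1)-\bar\eta\}/3$ at one of $-1$ and $0$. Each of these values is taken by at least $\pi_zn/5$ patients in group $z$. The left side is therefore at least $cn$, where $c>0$ does not depend on $\kappa$ or the $N_j$.

On the right, $\ell(X_i)-\hat\eta_i$ is positive, and is at most $C=\ell(2)-g(b)$ whenever $h(\hat\eta_i)>b$. Taking $\kappa=c/(3C)$, we obtain
\[
\sum_{X_i>0}\{h(\hat\eta_i)-b\}_+\ge3\kappa n.
\]
By the law of large numbers, the values $x_l$ with $l<j$ contribute at most $2\kappa n$. Hence $f_z(x_j)\ge b+\kappa n/k$ for at least one $z$.

At all other observed covariate values, $|f_z|$ is bounded by a fixed integrable function $B(x)$. The upper bound comes from the $h(t_l)$, and the lower bound from Lemma \ref{energy} applied at $x=-1$. The law of large numbers and Scheff\'e's lemma give $\sum_x|P_n(X=x)-Q_z(X=x)|B(x)\to_p0$. Thus
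\[
\hat\mu_2(z)-\hat\mu_1(z)=(k/n-k_z/n_z)f_z(x_j)+o_p(1).
\]
As $k-k_z/\pi_z\ne0$ for both $z$, the two estimates cannot both be consistent.

\subsection{Proofs of Theorem \ref{main} and Proposition \ref{separate}}
Theorem \ref{deterministic}, \eqref{vc} and Chebyshev's inequality show that (i) implies (ii). Clearly (ii) implies (iii), which implies (v). If (i) fails then, after a change of sign if necessary, Section \ref{fast} or Section \ref{restricted} applies, and (iii) fails.

Now assume the monotonicity condition. It suffices to consider the upper end, with $\sup I=\infty$. Let $r(\eta)=V\{h(\eta)\}/h(\eta)=(\log h)'(\eta)$ for $h(\eta)$ large. If $r$ is bounded, both (i) and (iv) hold at this end. Otherwise $r$ increases to infinity. If $\sup\Theta<\infty$, both fail, since (iv) implies $\int^\infty d\mu/V(\mu)=\infty$. In that case (v) fails by Section \ref{restricted}.

If $\sup\Theta=\infty$, then for large $\eta$,
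\[
\delta r(\eta)\le\log\frac{h(\eta+\delta)}{h(\eta)}\le\delta r(\eta+\delta),\qquad
\log\eta\le\log\log h(\eta)\le\log\eta+\log\{2r(\eta)\}.
\]
The second pair of inequalities shows that (iv) at this end is equivalent to $r(\eta)=o(\log\eta)$. When that holds, the first pair gives the limit required in Condition G. When it fails, $r(\eta)\ge c\log\eta$ along a sequence tending to infinity, and the first pair gives $\Gamma=\infty$ for $\delta=2/c$. Then (i) fails, and so does (v), by Section \ref{fast} if $\Theta=\R$ and by Section \ref{restricted} otherwise. This proves Theorem \ref{main}.

For Proposition \ref{separate}, identity \eqref{difference} still holds, so Lemma \ref{monotone} gives consistency when $I$ is bounded. Conversely, suppose $\sup I=\infty$. Let $Y^z=a$ if $X=0$ and $Y^z=b>a$ otherwise, with $a,b\in I$. Put $N_j=2^{(j+1)^2}$. Let $X$ equal $0$ with probability $1/2$, $x_j$ with probability $1/N_j$ for $j\ge1$, and $x_0=1$ otherwise, where the $x_j$ are chosen recursively as follows.

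There are finitely many samples of size at most $N_j$ from $\{0,x_0,\dots,x_{j-1}\}$ containing both zero and a positive value. Each gives a fit $(\hat\alpha,\hat\beta)$ with $\hat\beta>0$. Choose $x_j>x_{j-1}$ so large that, for each of these fits, the prediction at $x_j$ is undefined or exceeds $N_j\{j+|h(\hat\alpha)|\}$. At $n=N_j$, with probability bounded away from zero, group $z$ is such a sample and the other group contains the value $x_j$. The estimate is then undefined or at least $j$. \qed

\section{Asymptotic theory for Poisson regression}
\subsection{Proof of Theorem \ref{poisson}}
\label{apprate}
\emph{Part (a).} The first step is a version of the maximum entropy property of log-linear fits \cite{Csiszar}. Put $q_i=e^{\hat\eta_i}/\hat m$. Admissibility gives $\sum_i(Y_i-\hat mT_iq_i)\log q_i\ge0$. Also $\sum_iY_i\log(\hat mT_iq_i/Y_i)\le\sum_i(\hat mT_iq_i-Y_i)=0$, with terms having $Y_i=0$ on the left read as zero. Hence
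\[
\sum_iT_iq_i\log q_i\le\sum_i\frac{Y_i}{\hat m}\log\frac{Y_i}{\hat mT_i}.
\]
We have $q\log q\ge-1$, and each of $P_n$, $Q_0$ and $Q_1$ gives patient $i$ weight at most $T_i/(t_0\min_zn_z)$. All three averages of $q_i\log_+q_i$ are therefore at most $A$.

Let $s_z=Q_ze^{\hat\beta^TX}$ and $F(x)=e^{\hat\beta^Tx}/\max_zs_z$. Since $e^{\hat\alpha_z}=\hat\mu_1(z)/s_z$, we have $F(X_i)\le q_i$. For $\tau>1$ it follows that $\{F(X_i)-\tau\}_+\le q_i\log_+q_i/\log\tau$. Lemma \ref{monotone} now gives
\[
|(P_n-Q_z)F|\le\tau\Delta+A/\log\tau.
\]
The right side equals $\epsilon$ at $\tau=\Delta^{-1/2}$; if $\Delta=0$, let $\tau\to\infty$. One group has $Q_zF=1$, so both have $Q_zF\ge1-2\epsilon\ge1/2$. Finally, $\hat\mu_2(z)/\hat\mu_1(z)=P_nF/Q_zF$.

\emph{Part (b).} Given all $(Z_i,T_i)$, the covariates are i.i.d. Writing $T_i=\int_0^11(T_i>t)\,dt$ and applying the VC bound for each $t$ shows that \eqref{vc} still holds, with $C$ depending also on $t_0$. Thus $\log(1/\Delta)\ge(\log n)/3$ with probability tending to one. Since $EY<\infty$, we also have $\max_iY_i\le n$ with probability tending to one. On that event, for any $\kappa>0$,
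\[
\frac{P_n(Y\log_+Y)}{\log n}\le\kappa P_nY+P_n\{Y1(Y>n^\kappa)\}=\kappa EY+o_p(1).
\]
Hence $A=o_p(\log n)$ and $\epsilon\to_p0$.

\emph{Part (c), upper bound.} Put $N=n/d$, which we may assume is large. Outside an event of probability $O(N^{-1/4})$ we have $\Delta\le N^{-1/4}$, $n_z\ge\pi_zn/2$ and $m/2\le\hat\mu_1(z)\le2$. When these hold, $A\le C(1+P_nY^2)$, and part (a) gives
\[
\min\{1,|\hat\mu_2(z)-\hat\mu_1(z)|\}\le4\epsilon\le4N^{-1/8}+32A/\log N.
\]
Take expectations and use $E\min\{1,|\hat\mu_1(z)-\mu(z)|\}=O(n^{-1/2})$.

\emph{Part (c), lower bound.} Let
\[
B=\lceil480/(\pi_0\pi_1)\rceil,\quad a_1=1/2,\quad a_0=m_*=1/(2B),\quad\bar a=\pi_0a_0+\pi_1a_1,\quad M=6\log N.
\]
Let $e_1,\dots,e_d$ be the coordinate vectors, and set
\[
P(X=0)=0.9,\qquad P(X=e_k)=0.1/d-1/n,\qquad P(X=Me_k)=1/n.
\]
Take $Y^z=a_z$ if $X=0$ and $Y^z=2a_z$ otherwise, so that $\mu(z)=1.1a_z$. Limits below are as $N\to\infty$, uniformly in $d$, and we discard events whose probabilities tend to zero.

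Let $n_{kz}$ and $m_{kz}$ count the patients in group $z$ at $e_k$ and $Me_k$, and put $S_k=\sum_zn_{kz}a_z$. Let $U_k$ and $W_k$ be the sums of the fitted values of all patients at $e_k$ and $Me_k$. The $k$th slope equation is
\begin{equation}
U_k+MW_k=2S_k+2M\sum_zm_{kz}a_z. \label{block}
\end{equation}
Since $\sum_{k,z}m_{kz}=O_p(n/N)$, summing over $k$ gives
\begin{equation}
\sum_k(U_k+MW_k)=n\{0.2\bar a+o_p(1)\},\qquad\text{so}\qquad\sum_kW_k\le\frac{n\bar a}{4M}. \label{total}
\end{equation}

We next locate the intercepts. From $e^{\hat\alpha_z}Q_z(X=0)\le\hat\mu_1(z)$ we get $e^{\hat\alpha_z}\le1.25a_z$. By part (a), $e^{\hat\alpha_1-\hat\alpha_0}=\hat\mu_2(1)/\hat\mu_2(0)=B+o_p(1)$. The fitted values sum to $n\{1.1\bar a+o_p(1)\}$, so by \eqref{total} those at $X=0$ sum to at least $n\{0.9\bar a-o_p(1)\}$. The last two facts imply $e^{\hat\alpha_z}\ge a_z/2$ for both $z$.

It follows that $e^{\hat\beta_k}\le4$ for each $k$ represented in the sample, as otherwise all residuals at $e_k$ and $Me_k$ would be negative. Thus $f_1$ is bounded at the observed values among $0,e_1,\dots,e_d$. By the Cauchy--Schwarz inequality, the sum of $|P_n(X=x)-Q_1(X=x)|$ over these $d+1$ values is $O_p(N^{-1/2})$. Their contribution to \eqref{difference} is of the same order.

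Call $k$ \emph{good} if $m_{k0}=1$, $m_{k1}=0$ and $S_k\ge N\bar a/20$. The probability of this tends to $\pi_0/e>\pi_0/3$. There are at most $d$ good indices, so with probability at least $\pi_0/6$ there are at least $\pi_0d/6$. Every good $k$ satisfies
\[
W_k\ge N\bar a/(40M).
\]
Indeed, if $e^{\hat\beta_k}\le1.2$ then $U_k\le1.5S_k$, and \eqref{block} gives the claim. Otherwise $W_k\ge(a_0/2)1.2^M\ge a_0N/2$, which suffices for large $N$.

A good index contributes $e^{\hat\alpha_1-\hat\alpha_0}W_k/n\ge BW_k/(2n)$ to $P_nf_1$. All the points $Me_k$ together contribute at most $\sum_kW_k/n_1\le\bar a/(2\pi_1M)$ to $Q_1f_1$. With probability at least $\pi_0/6-o(1)$, therefore,
\[
\hat\mu_2(1)-\mu(1)\ge\frac{\bar a}{M}\Big(\frac{B\pi_0}{480}-\frac1{2\pi_1}\Big)-O_p(N^{-1/2})\ge\frac{\bar a}{2M}-O_p(N^{-1/2}).
\]
This proves the lower bound whenever $n/d\ge n_*$, for a suitable constant $n_*$. For larger $d$, use the construction in dimension $\lfloor n/n_*\rfloor$ and set the remaining covariates to zero. \qed

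\subsection{Proofs of Theorems \ref{dichotomy} and \ref{repair}}
\label{appvariance}
We first show that $\hat\theta$ is bounded. For $y\ge0$ and all $\eta$,
\[
y\eta-e^\eta\le(y+1)\log(y+1)-\min(y,1)|\eta|.
\]
By \eqref{moments}, $E\{\min(Y,1)|\theta^TD|\}$ has a positive minimum on the unit sphere. The uniform strong law then shows that, almost surely for large $n$, the average log likelihood is at most $C-c\|\theta\|$ for all $\theta$, with $c>0$. It equals $-1$ at $\theta=0$. Hence
\begin{equation}
\text{almost surely, for large $n$, $\hat\theta$ exists and }\|\hat\theta\|\le(C+1)/c. \label{bounded}
\end{equation}

\emph{Regular case.} Let $\lambda=e^{\tilde\theta^TD}$. By H\"older's inequality, $D(Y-\lambda)$ has a finite moment of order $4/3$. The Marcinkiewicz--Zygmund law says that the average of centred i.i.d.\ variables with this moment is $o(n^{-1/4})$ almost surely. The average score at $\tilde\theta$ is thus $o_p(n^{-1/4})$. Also $\max_i\|D_i\|=o_p(n^{1/4})$. Uniformly on the ball $\|\theta-\tilde\theta\|\le n^{-1/4}$, it follows that $\max_i|e^{\theta^TD_i}/\lambda_i-1|\to_p0$, and that the negative average Hessian converges to the finite positive definite matrix $E(DD^T\lambda)$. By concavity, $\hat\theta-\tilde\theta=o_p(n^{-1/4})$.

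Put $f(x)=e^{\tilde\alpha_z+\tilde\beta^Tx}$, so that $Ef(X)=\mu(z)$ and $Ef(X)^2<\infty$. With $t_i=\hat\alpha_z-\tilde\alpha_z+(\hat\beta-\tilde\beta)^TX_i$, we have $\max_i|t_i|=o_p(1)$ and
\[
f_z(X_i)=f(X_i)\{1+t_i+O(t_i^2)\}.
\]
The same law gives $(P_n-Q_z)\{f(X)(1,X^T)\}=o_p(n^{-1/4})$, while $E\{f(X)(1+\|X\|^2)\}<\infty$. The linear and quadratic terms therefore contribute $o_p(n^{-1/2})$ to \eqref{difference}, and
\begin{equation}
\hat\mu_1(z)-\mu(z)=P_nu+o_p(n^{-1/2}),\qquad\hat\mu_2(z)-\hat\mu_1(z)=-P_nw+o_p(n^{-1/2}). \label{linear}
\end{equation}
Moreover $P_n(f_z-f)^2=o_p(1)$, so $\hat v(\gamma)\to_pv(\gamma)$ uniformly on $[0,1]$. The central limit theorem gives Theorem \ref{dichotomy}(a).

\emph{Irregular case.} Suppose that $\liminf_nP_ne^{2\hat\theta^TD}<\infty$ with positive probability. Fix such a sample path on which \eqref{bounded} and the countably many strong laws used below hold. Along a subsequence, $\hat\theta\to\theta^*$ and $P_ne^{2\hat\theta^TD}\le K$ for some finite $K$. For each integer $R$, the uniform strong law over compact sets of $\theta$ gives $E\{e^{2\theta^{*T}D}1(\|X\|\le R)\}\le K$. Hence $Ee^{2\theta^{*T}D}\le K$. In addition,
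\[
\big\|P_n\{De^{\hat\theta^TD}1(\|X\|>R)\}\big\|^2\le KP_n\{\|D\|^21(\|X\|>R)\}.
\]
Letting $n$ and then $R$ tend to infinity in the estimating equations gives $E\{D(Y-e^{\theta^{*T}D})\}=0$, so that $P$ is regular.

For irregular $P$, then, $P_ne^{2\hat\theta^TD}\to\infty$ almost surely. The intercepts are bounded, so $P_nf_z^2\to\infty$, whereas $\hat\mu_2(z)\to_p\mu(z)$ by Theorem \ref{poisson}(b). This gives the first claim of Theorem \ref{dichotomy}(b), and with it $P_n\hat w^2\to_p\infty$. Since $P_n\hat u^2\to_pv(0)$, the triangle inequality gives the second.

\emph{Theorem \ref{repair}.} If $P$ is irregular, $\hat\gamma=0$ with probability tending to one, and $v_4=v(0)$. If $P$ is regular and $Ew^2=0$, then $v$ is constant and the result follows from \eqref{linear} and $0\le\hat\gamma\le1$. Otherwise $\hat\gamma_*$ converges to the unique minimiser $\gamma_*$ of $v$ on $[0,1]$, and $\hat\gamma$ to a constant $\gamma\in[0,\gamma_*]$. By \eqref{linear} the stated limits hold with $v_4=v(\gamma)$. Convexity gives $v(\gamma)\le v(0)$, and $\gamma=\gamma_*$ if $v(1)\le v(0)$. Thus $v_4\le\min\{v(0),v(1)\}$. Lastly $E(u-\gamma w|X,Y^z)=Y^z-\mu(z)$, so $v_4\ge\Var(Y^z)>0$. \qed

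\subsection{Proof of Theorem \ref{lognormal}}
\label{applognormal}
Let $M=\max_iX_i$ and $G=(\log M)/\sigma$, and let $\phi$ be the standard normal density. By the limit theorem for normal maxima \cite[Theorem 1.5.3]{Leadbetter}, $\sqrt{2\log n}\,(G-g_n)$ has a standard Gumbel limit, where
\[
g_n=\sqrt{2\log n}-\frac{\log\log n+\log4\pi}{2\sqrt{2\log n}}.
\]
In particular $Me^{-\sigma\sqrt{2\log n}}\to_p1$ and $n\phi(G)=O_p(\sqrt{\log n})$. For a constant $K>0$ put $b=M^{-1}\log(Kn/M)$, so that $b\to_p0$ and $bM/\log n\to_p1$. We claim that
\begin{equation}
\int_0^M(1+x)(e^{bx}-1)\,dP(x)\to_p0. \label{integral}
\end{equation}
On $x\le1/b$ the integrand is at most $2bx(1+x)$, which contributes $O_p(b)$. On $1/b<x\le M/2$ it is at most $M(Kn)^{1/2}$, and this range has probability at most $n^{-1+o_p(1)}$. On the remaining range write $x=M(1-t)$ with $0\le t\le1/2$. Then $\phi\{(\log x)/\sigma\}\le\phi(G)e^{2tG/\sigma}$, so the contribution is at most
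\[
\frac{2Me^{bM}\phi(G)}{\sigma(bM-2G/\sigma)}=O_p\{(\log n)^{-1/2}\}.
\]
This proves \eqref{integral}. Given $M$, the other covariates are i.i.d.\ from $P$ conditioned on $X<M$. Markov's inequality gives
\begin{equation}
n^{-1}\sum_{X_i<M}(1+X_i)(e^{bX_i}-1)\to_p0. \label{rest}
\end{equation}

\emph{Part (a).} The conditions in \eqref{moments} hold, so the intercepts are bounded by \eqref{bounded}. Let $Z^*$ be the treatment of the patient with $X=M$, and $\lambda^*$ that patient's fitted value. Equation \eqref{slope} gives $M\lambda^*\le\sum_iX_iY_i$. Together with Lemma \ref{sign}, this shows that $0<\hat\beta\le b$ with probability tending to one, for a suitable $K$. Now \eqref{intercept} and \eqref{rest} give $e^{\hat\alpha_z}\to_p\mu(z)$. Then \eqref{slope} and \eqref{rest} give
\[
M\lambda^*/n\to_p\pi_0c_0+\pi_1c_1.
\]
Split $e^{\hat\beta x}$ into $e^{\hat\beta\min(x,M/4)}$ and a remainder. By Lemma \ref{monotone}, the first part contributes $O_p(n^{1/4}\Delta)=o_p(1/M)$ to \eqref{difference}. The remainder is at most $(4x/M)(e^{bx}-1)$, so by \eqref{rest} its contribution from patients with $X_i<M$ is also $o_p(1/M)$. We are left with
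\[
\hat\mu_2(z)-\hat\mu_1(z)=e^{\hat\alpha_z-\hat\alpha_{Z^*}}\lambda^*\Big\{\frac1n-\frac{1(Z^*=z)}{n_z}\Big\}+o_p(1/M).
\]
Since $\hat\mu_1(z)-\mu(z)=O_p(n^{-1/2})$, part (a) follows.

\emph{Part (b).} Now let $M$ and $M'$ be the largest covariate values in group $z$ and in the other group. The preceding argument, applied to group $z$ alone, gives $e^{\hat\alpha}\to_p\mu(z)$, $0<\hat\beta\le b$ and
\[
\hat\beta M=\log n-\log M+O_p(1).
\]
By \eqref{integral} and Markov's inequality, the patients of both groups with $X\le M$ together contribute $\mu(z)+o_p(1)$ to $\hat\mu_2^{\rm sep}(z)$. The number of patients with $X>M$ is $O_p(1)$.

The Gumbel limits for the two groups are independent, with locations differing by $\log\{(1-\pi_z)/\pi_z\}$. Hence $W_n=\sqrt{2\log n}\,\log(M'/M)/\sigma$ converges in distribution to a variable $W$ with
\[
P(W>w)=\frac{1-\pi_z}{1-\pi_z+\pi_ze^w}.
\]
The contribution of the patient at $M'$ has logarithm
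\[
\hat\alpha+\hat\beta M'-\log n=\hat\beta M\Big(\frac{M'}M-1\Big)-\log M+O_p(1)=\sigma\sqrt{2\log n}\,\Big\{\frac{W_n}2-1+o_p(1)\Big\}.
\]
For each $\kappa>0$, the estimate therefore diverges on $\{W_n>2+\kappa\}$ and converges to $\mu(z)$ on $\{W_n<2-\kappa\}$. As $W$ has a continuous distribution, part (b) follows. \qed

\section{Other randomisation schemes}
\label{appdesigns}
On a finite sample, any subset cut out by an open half-space is also cut out by one with rational coefficients. The supremum defining $\Delta$ may therefore be taken over a countable VC class. Adams and Nobel \cite[Corollary 1]{Adams} showed that such a class has finite bracketing numbers under any probability distribution. That is, for each $\kappa>0$ there are finitely many pairs of Borel sets $B^-\subset B^+$, with $P(X\in B^+\setminus B^-)\le\kappa$, such that every member of the class lies between the sets of some pair.

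Under the conditions of Corollary \ref{anydesign}, both $Q_z$ and $P_n$ converge to $P$ on these finitely many sets. Hence $\Delta\le\kappa+o_p(1)$ for every $\kappa>0$. Also $\Lambda(Y_i)\le\Lambda(Y_i^0)+\Lambda(Y_i^1)$, so the hypotheses of Theorem \ref{deterministic} hold with probability tending to one, for suitable fixed $J$ and $A$. It follows that $\hat\mu_2(z)-\hat\mu_1(z)\to_p0$. \qed

\end{document}
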